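# HDUOL: Double Updating with Local Thresholds and Covering-Number Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Framework of Online Learning

In trial $t=1,\dots,T$ the learner sees an instance $x_t$, predicts $\hat y_t\in\{-1,+1\}$, and is then told the label $y_t$. The sequence is arbitrary. We write $M$ for the number of mistakes and set $\operatorname{sign}(0)=+1$.

The kernel $\kappa$ is positive semidefinite, with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space $H$. Put $\phi_t=\kappa(x_t,\cdot)$. A comparator $f\in H$ has hinge loss
$$L(f)=\sum_{t=1}^T\max\{0,\,1-y_tf(x_t)\}.$$
Distances between instances are measured by $d(x,x')=\|\kappa(x,\cdot)-\kappa(x',\cdot)\|\le2$. The **covering number** $N(s)$ is the least number of sets of diameter at most $s$ that cover $\{x_1,\dots,x_T\}$.

## Kernel Based Perceptron and DUOL

The Perceptron adds $y_t\phi_t$ to its classifier after a mistake. It satisfies $M\le L(f)+\|f\|\sqrt{L(f)}+\|f\|^2$ (see [3]). The DUOL algorithm of Zhao, Hoi and Jin [1] also reweights an *auxiliary example*, meaning a currently misclassified support vector $x_b$ with $y_ty_b\kappa(x_t,x_b)\le-\rho$. For sufficiently large $C$ they prove
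$$M\le\|f\|^2+2C\,L(f)-\frac{1+\rho}{1-\rho}\,M_d(\rho),\tag{1}$$
where $M_d(\rho)$ counts the mistakes at which an auxiliary example exists.

**Limitation of DUOL.** The gain $M_d(\rho)$ is known only after the run, and it can be zero.

**Results.** We give a deterministic double updating algorithm whose gain is guaranteed by the geometry of the instances. Given only $U\ge1$, it satisfies, for all $\|f\|\le U$,
$$M\le L(f)+O\Big(\sqrt{L(f)\,V}+V\Big),\qquad V=\min_{J\in\{0,1,\dots\}}\Big\{4^{-J}U^2+\sum_{i=0}^JN(2^{1-i})\Big\}.\tag{2}$$

- We always have $V\le U^2+1$. If $N(s)=O(s^{-p})$ with $p>0$, then $V=O(U^{2p/(p+2)})$.
- As with the Perceptron, the number of kernel evaluations per trial is linear in the number of past mistakes.
- For the Laplace kernel on a fixed cube and large $U$, the excess over the hinge loss in (2) has optimal order among all deterministic algorithms (Theorem 5).
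- For data in $N\le U^2/8$ clusters of diameter $s\in[3/U,1]$, we determine the order of the deterministic minimax excess. A tuned version of the algorithm attains it (Theorem 4).

The algorithm differs from DUOL in form. It compares one kernel expansion with a threshold that depends on the cell containing $x_t$. A mistake changes at most two weights of the expansion, apart from the restarts used to obtain (2).

## Motivation

**Proposition 1.** *Let $\kappa(x,x')=e^{-|x-x'|}$ on $[0,1]$. For each integer $m\ge1$ there is a sequence on three points, and an $f$ with $L(f)=0$ and $\|f\|^2\le144m$, such that the Perceptron makes $2m+1$ mistakes. No auxiliary example exists at any of these mistakes, for any $\rho\ge0$.*

*Proof.* Put $h=1/(4m)$ and $\eta=1-e^{-h}\in[h/2,h]$. Label $0$ and $1-h$ negative, and label $1$ positive. Present $0$, and then $m$ copies of the pair $(1,\,1-h)$.

Let $g=\kappa(1,\cdot)-\kappa(1-h,\cdot)$. Inductively, the classifier after $k<m$ pairs is $kg-\kappa(0,\cdot)$. It is negative at $0$ and at $1-h$, and its value at $1$ is $k\eta-e^{-1}<0$. So it errs at $1$ while every negative support vector is correct. After the update, its value at $1$ is positive and its value at $1-h$ is $1-e^{h-1}-(k+1)\eta>0$. So it errs at $1-h$ while every positive support vector is correct. Since $\kappa>0$, an auxiliary example would need the opposite label, so none exists.

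Finally, $f=3g/\eta$ has zero loss and $\|f\|^2=18/\eta\le144m$. ∎

On this sequence the rule of [1] always falls back on the single update, although it keeps seeing nearby points with opposite labels. We change it in two ways.

- The auxiliary example, now called an **anchor**, is chosen before predicting, and the prediction is made relative to it. Anchor weights start small and double at each conflict.
- Once enough anchors in a cell have grown, they form a **pool** that shares the second update. This keeps the coefficient of the hinge loss close to one.

## Related Work

- **Double updating.**
  - [1] P. Zhao, S. Hoi, R. Jin. DUOL: A double updating approach for online learning. NIPS 2009.
  - [2] P. Zhao, S. Hoi, R. Jin. Double updating online learning. JMLR 12, 2011.

  The journal version refines the rule and the bound. Its gain is still a count of events in the run.

- **Perceptron and dual ascent.**
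  - [3] M. Mohri, A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208.
  - [4] S. Shalev-Shwartz, Y. Singer. A primal-dual perspective of online learning algorithms. Machine Learning, 2007.
  - [5] F. Orabona, K. Crammer, N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. arXiv:1304.2994.

  For normalized kernels, the first-order mistake bounds in these papers guarantee order $\|f\|^2$ in advance. Our use of weak duality comes from [4].

- **Cluster structure.**
  - [6] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. ALT 2008.
  - [7] N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, L. Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670.

  The Pounce algorithm [6] is the closest predecessor. Predicting relative to a nearby example, updating along a difference, and the form $N(s)+s^2\|f\|^2$ of the bound all come from it. In graph labelling the comparator can be taken to equal the labels, because truncation does not increase a Laplacian norm. For general kernels under a margin condition alone, Theorem 4 shows that no bound of that order holds. The bounds of [7] concern separable data and use the diameters of the two classes.

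- **Second-order, Bayesian and entropy methods.**
  - [8] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. SIAM J. Comput., 2005.
  - [9] S. Kakade, M. Seeger, D. Foster. Worst-case bounds for Gaussian process models. NIPS 2005.
  - [10] F. Di Gennaro, S. Chakraborty, N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
  - [11] A. Rakhlin, K. Sridharan. Online nonparametric regression with general loss functions. 2015.
  - [12] K. Ball, A. Pajor. The entropy of convex bodies with "few" extreme points. 1990.

  The methods of [8–11] can improve on $\|f\|^2$, but they use matrix updates, posterior integrals or nonconstructive arguments. The exponent $2p/(p+2)$ is familiar from the entropy of convex hulls [12]. To our knowledge, (2) has not been obtained at the Perceptron's cost, and the minimax order in Theorem 4 was not known at any cost.

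- **Borrowed tools.**
  - [13] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML 2006. (The hierarchy of cells.)
  - [14] J. Platt. Sequential minimal optimization. 1998. (Pair updates that preserve $\sum_j\gamma_jy_j$.)
  - [15] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993. (The Maurey–Jones greedy selection.)
  - [16] T. Cover. Behavior of sequential predictors of binary sequences. 1965. (The random-walk potential in Lemma 4.)
  - [17] H. Wendland. Scattered Data Approximation, Chapter 10. 2004. (Sobolev spaces as kernel spaces.)

## HDUOL

**Primal problem:** minimize $P(f)=\frac12\|f\|^2+C\,L(f)$.

**Dual problem:** maximize $\sum_t\gamma_t-\frac12\|\sum_t\gamma_ty_t\phi_t\|^2$ over $\gamma\in[0,C]^T$.

Hierarchical DUOL (HDUOL) keeps dual weights $\gamma$, a classifier $w\in H$, and a residual $r\in H$. The weights $\gamma$ serve only in the analysis, and $r$ serves only to select auxiliary examples. The **energy** $E=\|w\|^2+\|r\|^2$ takes the place of the quadratic term of the dual.

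**Parameters.** These are reals $C,s>0$, integers $K\ge1$ and $J\ge0$, and radii $s_0,\dots,s_J$ with $s_J=s$ and $0\le s_i\le2^{J-i}s$. Put
$$a_i=2^{i-J-2}C,\qquad \delta_i=2\sum_{l=i}^Js_l,\qquad\text{so that}\quad a_i\delta_i\le Cs.\tag{3}$$

**Cells.** The cells form a forest with roots at level $0$ and leaves at level $J$. Each cell has an instance as its center.

The instance $x_t$ goes to the oldest leaf whose center is within $s_J$ of it. If there is none, it goes to a new leaf centered at $x_t$. A new cell at level $i\ge1$ takes as its parent the oldest cell at level $i-1$ whose center is within $s_{i-1}$ of $x_t$. If there is none, its parent is a new cell centered at $x_t$. This defines a root-to-leaf **path** $c_0,\dots,c_J$. New cells are kept only if the trial is a mistake.

The **members** of a cell are the misclassified examples whose paths contain it. By the triangle inequality, two members of a cell at level $i$ are within $\delta_i$ of each other. Let $N_i$ be the number of cells at level $i$. Their centers are more than $s_i$ apart, and every cell above level $J$ has a child. Hence
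$$N_i\le N(s_i),\qquad N_0\le\dots\le N_J\le N(s).\tag{4}$$

A cell has at most one anchor, and initially has none. A leaf also has a pool $Q$, initially empty, and an integer counter $\sigma$, initially $0$.

> **ALGORITHM: HDUOL**
>
> Start with $w=r=0$, $\gamma=0$ and no cells. In trial $t$, find the path $c_0,\dots,c_J$, and let $Q,\sigma$ belong to $c_J$. Use the first rule that applies. A correct prediction changes nothing.
>
> **1. Opening step** ($c_0$ is new). Predict $+1$. On a mistake, set $\gamma_t=a_0$ and make $t$ the anchor of $c_0$.
>
> **2. Anchor step** ($|Q|<2K$). Let $c_i$ be the deepest cell on the path that has an anchor, and let $b$ be that anchor. Predict
> $$\operatorname{sign}\big(w(x_t)-w(x_b)+Cy_b/(2a_i)\big).$$
> On a mistake, add $a_iy_t(\phi_t-\phi_b)$ to $w$, set $\gamma_t=a_i$, and let $t$ replace $b$ as the anchor of $c_i$. Then:
> - *Agreement* ($y_b=y_t$). Set $\gamma_b=0$.
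> - *Conflict* ($y_b\ne y_t$). Set $\gamma_b=2a_i$. If $i=J$, add $b$ to $Q$. If $i<J$, promote $b$ to anchor of the cell at level $i+1$ on its own path, provided that cell has no anchor.
>
> **3. Pool step** ($|Q|=2K$). Let $\zeta=\frac1{2K}\sum_{j\in Q}\phi_j$. Predict
> $$\operatorname{sign}\big(w(x_t)-\langle w,\zeta\rangle+4\sigma/K\big).$$
> On a mistake:
> - Add $Cy_t(\phi_t-\phi_b)$ to $w$ and $Cy_t(\phi_b-\zeta)$ to $r$, where $b\in Q$ minimizes the resulting energy.
> - Set $\gamma_t=C$, and subtract $Cy_ty_j/(2K)$ from $\gamma_j$ for each $j\in Q$.
> - Add $y_t$ to $\sigma$. If now $|\sigma|=K$, empty $Q$ and reset $\sigma$ to $0$.

**Cost.** Store the coefficients of $w$ and $r$, and their values at the at most $2KN_J$ pooled examples. After $m$ mistakes, a fresh evaluation of $w$ or $r$ costs $O(m)$. Choosing $b$ costs $O(K^2)$, and refreshing one stored value costs $O(K)$. A trial therefore takes $O(1+m+K^2N_J)$ kernel evaluations and arithmetic operations, plus $O(J+\sum_iN_i)$ operations to find the path. The memory holds $m$ instances and $O(1+m+J+\sum_iN_i)$ numbers.

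From now on only mistaken trials count as steps. Let $M_a$, $M_c$ and $M_p$ be the numbers of agreements, conflicts and pool steps, so that
$$M=N_0+M_a+M_c+M_p.$$
Let $R$ be the number of times a pool is emptied, and let $\mathcal O$ be the set of opening trials.

**Lemma 1 (invariants).** *After every trial:*

1. *We have $\gamma\in[0,C]^T$ and $\sum_j\gamma_j\ge CM_p+a_0N_0$.*
2. *Over the members of the root opened by $o\in\mathcal O$, we have $\sum_j\gamma_jy_j=a_0y_o$.*
3. *We have $w+r=\sum_j\gamma_jy_j\phi_j-a_0\sum_{o\in\mathcal O}y_o\phi_o$.*

*Proof.* At any time an example is the anchor of one cell, or lies in one pool, or is inactive. An inactive example stays inactive and keeps its weight.

Since $2a_i=a_{i+1}$, an anchor at level $i$ has weight $a_i$. An example enters a pool with weight $2a_J=C/2$, at a time when $\sigma=0$. Its weight is then $\frac C2(1-y_j\sigma/K)\in[0,C]$ until it leaves. An example that arrives in a pool step is inactive with weight $C$. These examples and the root anchors together carry weight $CM_p+a_0N_0$. This proves item 1.

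An opening step establishes item 2 for its root and leaves both sides of item 3 unchanged. An anchor step or pool step changes weights within one root and preserves $\sum_j\gamma_jy_j$. It adds $a_iy_t(\phi_t-\phi_b)$ or $Cy_t(\phi_t-\zeta)$, respectively, to both sides of item 3. ∎

**Theorem 1 (one update).** *An opening step leaves $E$ unchanged. An anchor step gives*
$$\Delta E\le C^2s^2-Cy_ty_b.$$
*A pool step that starts with counter $\sigma$ gives*
$$\Delta E\le4C^2s^2+\frac{4C}K\big(1+\sigma^2-(\sigma+y_t)^2\big).$$

*Proof.* The first claim is immediate. In an anchor step,
$$\Delta E=2a_iy_t\big(w(x_t)-w(x_b)\big)+a_i^2\|\phi_t-\phi_b\|^2.$$
The first term is at most $-Cy_ty_b$ because the prediction was wrong. The second is at most $a_i^2\delta_i^2\le C^2s^2$ by (3).

In a pool step, $\Delta E$ is at most its average over $b\in Q$. The term linear in $r$ averages to zero. With $v=\frac1{2K}\sum_{j\in Q}\|\phi_j-\zeta\|^2$, we get
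$$\Delta E\le2Cy_t\langle w,\phi_t-\zeta\rangle+C^2\big(\|\phi_t-\zeta\|^2+2v\big).$$
Let $z$ be the distance in $H$ from $\zeta$ to the feature vector of the leaf's center. All members of the leaf are within $s$ of that center, so $\|\phi_t-\zeta\|\le s+z$ and $v\le s^2-z^2$. Therefore
$$\|\phi_t-\zeta\|^2+2v\le4s^2-(s-z)^2\le4s^2.$$
Since the prediction was wrong, $2Cy_t\langle w,\phi_t-\zeta\rangle\le-8Cy_t\sigma/K$. Finally, $-2y_t\sigma=1+\sigma^2-(\sigma+y_t)^2$. ∎

## Mistake Bound

A conflict can raise the energy by about $C$, so we first count conflicts.

**Lemma 2.** $M_c\le2\sum_{i=1}^JN_i+2K(R+N_J)$.

*Proof.* Each conflict at level $J$ adds one example to a pool. There are at most $2K(R+N_J)$ such conflicts.

Charge a conflict at a non-leaf cell $c$ to the child $c'$ that contains the outgoing anchor. After the first conflict charged to $c'$, both $c$ and $c'$ have anchors for the rest of the run. So no example is promoted into $c$ again, and no later arrival through $c'$ takes an anchor step at $c$. The only member of $c'$ that can still be the anchor of $c$ is therefore the example that arrived in that first conflict. Once replaced, it cannot return. Hence $c'$ is charged at most twice. ∎

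**Lemma 3 (weak duality).** *For every $f\in H$, the final energy satisfies*
$$CM_p\le P(f)+E+a_0\delta_0N_0\|f\|.$$

*Proof.* Put $\mu_j=y_jf(x_j)$, and consider the root opened by $o$. By Lemma 1(2), its members with label $y_o$ carry total weight at least $a_0$. Each of them has $\mu_j\ge\mu_o-\delta_0\|f\|$. Remove total weight $a_0$ from these members, and do the same in every root. The resulting weights satisfy $0\le\gamma'\le\gamma$, and $\sum_j\gamma'_j\ge CM_p$ by Lemma 1(1). By Lemma 1(3),
$$\langle f,w+r\rangle=\sum_j\gamma_j\mu_j-a_0\sum_{o\in\mathcal O}\mu_o\ge\sum_j\gamma'_j\mu_j-a_0\delta_0N_0\|f\|.$$
Since $0\le\gamma'_j\le C$, we have $\sum_j\gamma'_j\mu_j\ge\sum_j\gamma'_j-C\,L(f)$. On the other hand,
$$\langle f,w+r\rangle\le\tfrac12\|f\|^2+\tfrac12\|w+r\|^2\le\tfrac12\|f\|^2+E.$$
Combining these inequalities proves the lemma. ∎

**Theorem 2.** *For every sequence and every $f\in H$, HDUOL satisfies*
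$$\Big(1-4Cs^2-\frac4K\Big)M\le\frac{P(f)}C+4KN_J+4\sum_{i=0}^JN_i+\beta\|f\|,\qquad\beta=2^{-J-2}\delta_0N_0.$$
*In particular, if $0<\varepsilon\le1$, $C=\varepsilon/(8s^2)$ and $K=\lceil8/\varepsilon\rceil$, then*
$$(1-\varepsilon)M\le L(f)+\frac{4s^2\|f\|^2+36N_J}{\varepsilon}+4\sum_{i=0}^JN_i+\beta\|f\|.\tag{5}$$

*Proof.* Sum Theorem 1 over the run. The terms $\sigma^2-(\sigma+y_t)^2$ telescope to $-K^2$ for each emptied pool, and to a nonpositive number for each remaining pool. Hence
$$E/C\le M_c-M_a+(4Cs^2+4/K)M-4KR.$$
With Lemma 3, this gives
$$M_p+M_a-M_c\le P(f)/C+\beta\|f\|+(4Cs^2+4/K)M-4KR.$$
Add $N_0+2M_c$ to both sides, so that the left side becomes $M$. On the right, bound $M_c$ by Lemma 2. The terms in $R$ cancel, which proves the first claim. For (5), use $K\le9/\varepsilon$. ∎

For $0<s\le2$, the **dyadic radii** are $s_i=2^{J-i}s$ with $J=\lceil\log_2(2/s)\rceil$. Then $s_0\ge2$, so there is at most one root and $\beta\le s$.

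**Comparison with (1).** Suppose $\kappa(x,x)=1$ and the instances split into $N$ groups, within each of which $\kappa\ge\rho$, where $0\le\rho<1$. Take dyadic radii with $s^2=2(1-\rho)$. Then (4) and (5) give, for all $f$,
$$(1-\varepsilon)M\le L(f)+O\Big(\frac{(1-\rho)\|f\|^2+N}{\varepsilon}+N\log\frac2{1-\rho}\Big).$$
In the most favorable case $M_d(\rho)=M$, bound (1) reads $M\le\frac12(1-\rho)\|f\|^2+(1-\rho)C\,L(f)$, and [1] requires $(1-\rho)C\ge1$. HDUOL thus attains the order of DUOL's best case, up to the terms in $N$, for every labelling and ordering of such data.

We now remove the need to choose $s$ and $\varepsilon$.

**Theorem 3 (main theorem).** *Given $U\ge1$, HDUOL with the restart schedule below satisfies (2), with a universal constant, for every sequence and every $f$ with $\|f\|\le U$. After $m$ mistakes, a trial takes $O(m+1)$ kernel evaluations and $O(m+V)$ arithmetic operations.*

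**Schedule.** Put $B_J=4^{-J}U^2$. Run phases $J=\lfloor\log_2U\rfloor,\dots,1,0$, in this order. Phase $J$ uses the dyadic radii $s_i=2^{1-i}$, $0\le i\le J$, and consists of epochs $k=0,1,\dots$. Epoch $k$ is a fresh run with the parameters of (5) for $\varepsilon=2^{-k}$. It ends after $\lceil4^kB_J\rceil$ mistakes. If a trial leaves the current run with more than $B_J$ cells, both the epoch and the phase end. Phase $0$ never ends, since its runs have at most one cell.

*Proof.* Fix a phase and write $B=B_J\ge1$. Then $s^2\|f\|^2\le4B$ and $\beta\|f\|\le2B$. Suppose epoch $k$ has $m'$ mistakes and $f$ has loss $L'$ on it. Apply (5) to the epoch, omitting its last trial if that trial exceeded the cell limit. Since $m'\le2\cdot4^kB$,
$$m'\le1+L'+2^{-k}m'+52\cdot2^kB+6B\le L'+61\cdot2^kB.$$
If the last epoch of the phase has index $k\ge1$, then epoch $k-1$ was completed, so $4^{k-1}B\le M$. Summing over epochs, the mistakes in the phase exceed the loss of $f$ in it by at most $122(B+2\sqrt{MB})$.

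The budgets grow by a factor of $4$ from phase to phase. If $\hat J$ is the last phase reached, it follows that
$$M\le L(f)+O\big(B_{\hat J}+\sqrt{MB_{\hat J}}\big).\tag{6}$$

We claim that $B_{\hat J}\le4V$. If $\hat J$ is the first phase, then $B_{\hat J}<4\le4V$. Otherwise phase $\hat J+1$ exceeded its cell limit, so (4) gives
$$\sum_{i=0}^{\hat J+1}N(2^{1-i})>B_{\hat J}/4.$$
Every candidate $J>\hat J$ in the definition of $V$ therefore has value above $B_{\hat J}/4$. Every candidate $J\le\hat J$ has $4^{-J}U^2\ge B_{\hat J}$. This proves the claim.

Now (6) implies $M\le2L(f)+O(V)$. Substituting this back into (6) gives (2).

For the cost, an epoch with $k=0$ has $K=8$ and $N_J\le m+1$. An epoch with $k\ge1$ has $K^2N_J=O(4^kB)=O(m)$, because epoch $k-1$ was completed. Finding a path costs $O(B+J)$. Here $B\le4V$ and $J\le\log_2U\le V$, where the last inequality follows from $4^x\ge x$ and $N(\cdot)\ge1$. ∎

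Taking $J=0$ in (2) gives $V\le U^2+1$. If $N(s)=O(s^{-p})$ with $p>0$, taking $2^J\asymp U^{2/(p+2)}$ gives $V=O(U^{2p/(p+2)})$.

## Optimality Results

The lower bounds hold for all deterministic algorithms, with no limit on time, memory or the form of the classifier. Throughout, $L\ge0$ is an integer. The adversary always chooses the label opposite to the prediction, so every trial is a mistake.

**Lemma 4.** *Let $A\ge1$. Suppose there are instances $x_{c,z}$, for $c=1,\dots,N$ and $z\in[-A,A]$, and functions $f_\theta$, for $\theta\in[-A,A]^N$, such that*
$$\|f_\theta\|\le U,\qquad f_\theta(x_{c,z})=z-\theta_c.$$
*Then every deterministic algorithm can be forced to make*
$$L+\max\Big\{N\lfloor\log_2(A+1)\rfloor,\ \big\lfloor\sqrt{NL/24}\big\rfloor\Big\}$$
*mistakes on these instances, while $L(f_\theta)\le L$ for some $\theta$.*

*Proof.* Once $\theta$ is fixed, each presentation of $x_{1,\theta_1}$ adds one mistake and one unit of loss. We call this padding.

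*First term.* For each $c$, maintain the interval of values of $\theta_c$ that have zero loss so far. While its length $\ell$ is at least $2$, present $x_{c,z}$ with $z$ its midpoint. The new length is $\ell/2-1$, so $\ell+2$ halves. This gives $\lfloor\log_2(A+1)\rfloor$ trials for each $c$. Then fix $\theta$ in the remaining intervals and pad $L$ times.

*Second term.* If $L<N$, the first term is the larger, so assume $k=\lfloor L/N\rfloor\ge1$. Let $S_j$ be a sum of $j$ independent uniform signs, and put $G_j(\sigma)=\frac12\mathbb E|\sigma+S_j|$. For each $c$, play $k$ rounds. In round $j$, let $\sigma$ be the sum of the earlier labels for this $c$, and present $x_{c,z_j}$ with
$$z_j=\tfrac12\big(G_{k-j}(\sigma-1)-G_{k-j}(\sigma+1)\big)\in[-\tfrac12,\tfrac12].$$
For either label, $y_jz_j=G_{k-j+1}(\sigma)-G_{k-j}(\sigma+y_j)$. Hence
$$\sum_jy_jz_j=G_k(0)-\tfrac12\Big|\sum_jy_j\Big|.$$
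Choose $\theta_c=-\frac12\operatorname{sign}(\sum_jy_j)$. Then $|z_j-\theta_c|\le1$, so the loss on these rounds is exactly $k-G_k(0)$.

Hölder's inequality and $\mathbb ES_k^4\le3k^2$ give $G_k(0)\ge\sqrt{k/12}$. Since $k\ge L/(2N)$, the total loss is at most $Nk-\sqrt{NL/24}$. Now pad $L-Nk+\lfloor\sqrt{NL/24}\rfloor$ times. ∎

**Theorem 4 (clustered data).** *Let $N$ be an integer with $1\le N\le U^2/8$, and let $3/U\le s\le1$. Let $M^*$ be the least number such that, for every kernel, some deterministic algorithm makes at most $M^*$ mistakes on all sequences with $N(s)\le N$ and $\min_{\|f\|\le U}L(f)\le L$. Then, with universal constants,*
$$M^*=L+\Theta\Big(\sqrt{L\,(N+s^2U^2)}+s^2U^2+N\log_2\big(U\min\{s,N^{-1/2}\}\big)\Big).$$
*A single run of HDUOL, tuned from $N,s,U,L$, attains the upper bound. Its cost per trial is linear in that bound.*

*Proof.* Put $W=N+s^2U^2$ and $\Lambda=\log_2(U\min\{s,N^{-1/2}\})\ge3/2$.

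*Upper bound.* If $s\le N^{-1/2}$, take $J=\lceil\log_2(sU)\rceil$, $s_J=s$, and $s_i=0$ for $i<J$. Then $\delta_0=2s$, so $\beta U\le N$.

If $s>N^{-1/2}$, take dyadic radii with leaf radius $s'=\max\{s,\sqrt N/U\}$. Then $s'^2U^2\le W$ and $\beta U\le W$.

In both cases $J\le\Lambda+2$, and $N_i\le N$ by (4). So (5) gives
$$(1-\varepsilon)M\le L+O(W/\varepsilon+N\Lambda).$$
Take $\varepsilon=\min\{1/2,\sqrt{W/L}\}$, with $\varepsilon=1/2$ if $L=0$. This gives the stated bound. It also gives $K^2N_J=O(N+L)$, which proves the claim about cost.

*Lower bound.* Use the linear kernel on a Euclidean unit ball containing sufficiently many orthonormal vectors $u_0,u_1,\dots$. Put $A=2^\Lambda/\sqrt8\ge1$ and
$$x_{c,z}=\frac{\sqrt2}U\big(zu_0+A\sqrt N\,u_c\big),\qquad f_\theta=\frac U{\sqrt2}\Big(u_0-\frac1{A\sqrt N}\sum_{c=1}^N\theta_cu_c\Big).$$
These instances have norm at most $1$. For fixed $c$ they form a set of diameter $\sqrt8A/U\le s$. Lemma 4 applies and gives $M^*-L=\Omega(N\Lambda+\sqrt{NL})$.

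Next put $v=sU/\sqrt2\ge2$ and $T=L+\lfloor\max\{v^2,v\sqrt L\}\rfloor$, so that $T-L\le v\sqrt T$. Present $x_t=su_t/\sqrt2$ for $t=1,\dots,T$. This set has diameter $s$. The comparator $f=UT^{-1/2}\sum_ty_tu_t$ has norm $U$ and loss $\max\{0,T-v\sqrt T\}\le L$. Hence $M^*-L=\Omega(s^2U^2+sU\sqrt L)$.

The larger of the two lower bounds has the stated order. ∎

**Theorem 5 (Laplace kernel).** *Fix $n\ge1$ and let $\kappa(x,x')=e^{-\|x-x'\|_2}$ on $[0,1]^n$. For $U\ge U_0(n)$, the deterministic minimax number of mistakes over sequences with $\min_{\|f\|\le U}L(f)\le L$ is*
$$L+\Theta_n\big(U^{n/(n+1)}\sqrt L+U^{2n/(n+1)}\big).$$
*The algorithm of Theorem 3 attains this order.*

*Proof.* Since $d(x,x')^2\le2\|x-x'\|_2$, we have $N(s)=O_n(s^{-2n})$ for $s\le2$. Theorem 3 with $p=2n$ gives the upper bound.

For the lower bound we use two standard facts [17]. On $\mathbb R^n$, the space of this kernel is the Sobolev space $H^{(n+1)/2}$, with an equivalent norm. Restriction to the cube does not increase the kernel norm.

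Fix a smooth function $\psi$ with compact support in $(0,1)^n$ and equal to $1$ on $[1/4,3/4]^n$. For an integer $q\ge1$, let $c$ range over $\{0,\dots,q-1\}^n$. For $z,\theta_c\in[-1,1]$, put
$$f_\theta(x)=\sum_c\psi(qx-c)\big(4(qx-c)_1-2-\theta_c\big),\qquad x_{c,z}=\frac1q\Big(c+\big(\tfrac12+\tfrac z4,\tfrac12,\dots,\tfrac12\big)\Big).$$
Then $f_\theta(x_{c,z})=z-\theta_c$. The summands have disjoint supports in the unit cube, and their derivatives of order $j\le n+1$ are $O_n(q^j)$. By Cauchy–Schwarz in the Fourier domain,
$$\|f_\theta\|_{H^{(n+1)/2}}^2\le\|f_\theta\|_{L^2}\|f_\theta\|_{H^{n+1}}=O_n(q^{n+1}).$$
So for large $U$ there is a $q=\Theta_n(U^{2/(n+1)})$ such that $\|f_\theta\|\le U$ for all $\theta$. Apply Lemma 4 with $A=1$ and $N=q^n$. ∎

**Observations.**

- On separable Laplace-kernel data, the Perceptron and the rule of [1] can make $\Omega(U^2)$ mistakes, by Proposition 1. HDUOL makes $O_n(U^{2n/(n+1)})$.
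- In Theorem 4 the logarithm appears only in the additive term, and it cannot be removed. For $L=0$, $s=N^{-1/2}$ and $U=N$, the minimax value is $\Theta(N\log N)$, whereas $N+s^2U^2=2N$.
- Our constants are not optimized, and (2) is not smaller than (1) on every sequence. We also do not claim optimality for every kernel. For very smooth kernels, such as the Gaussian in fixed dimension, log-determinant bounds can be smaller.

## Conclusions

- With local thresholds, double updating turns the run-dependent gain of DUOL into a gain guaranteed by covering numbers. Given a bound on the comparator norm, the hinge loss has coefficient one, and the kernel cost per trial remains linear in the number of mistakes.
- The excess over the hinge loss has optimal order among deterministic algorithms for clustered data and for the Laplace kernel, in the ranges of Theorems 4 and 5.
- Open questions include adapting to an unknown norm and an unknown scale together, and extending the method to several classes.
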